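# Optimal universal data samples for classes of observables closed under relabelling of the basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal data sample is a measurement record from which one can estimate the mean value of an observable that is named only after the measurement. We study such records for every class of observables that is closed under permutations of the basis labels. Let $S_m$ be the root mean square of the $m$ largest singular values of the off-diagonal part of an observable, maximised over the class. Up to universal constants and a shot-noise term, we prove that (i) the optimal error of non-adaptive single-copy measurements on $N$ copies of an arbitrary state is $S_N$; (ii) the optimal error of unrestricted joint measurements on $N$ copies of a pure state is $S_{N^2}$, which is also a lower bound for mixed states. For these classes, joint measurements therefore save at most a square root in copies, up to a constant factor in the error. For observables of bounded norm, a dimension-independent sample exists at every accuracy exactly when they are uniformly approximable by a diagonal matrix plus a matrix of bounded Frobenius norm. We obtain a similar result, with a fourth root in place of the square root, for the orbit of one observable under diagonal unitaries.

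## Introduction

A large quantum device is useful only to the extent that its output can be read, and a complete reading of a $d$-dimensional state takes a number of copies polynomial in $d$. One response is to measure first and decide later what to ask. With selective quantum state tomography (SQST), Morris and Dakić showed that one record, taken on a number of copies independent of $d$, gives any chosen element of the density matrix [1]. They called such a record a universal data sample and extended it to a continuous family of operators. Classical shadows [2] do the same for every observable of bounded Frobenius norm. Bounded diagonal observables of any rank can be added by measuring in the computational basis.

It is natural to ask what else can be added to this list. The difficulty is that joint measurements on many copies can be very powerful [3]. They estimate all Pauli observables on $n$ qubits to constant error from $O(n)$ copies [4], where single-copy measurements need $\Omega(2^n)$ [5].

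The limits of joint measurements are well understood when the class is an entire Frobenius ball. Grier, Pashayan and Schaeffer treated pure states [6], with a lower bound derived from the Boolean hidden matching problem [7]. Mixed states were treated in Refs. [8, 9]. These lower bounds select a hard family inside the ball, so they leave open whether a different family of large Frobenius norm could be easy. Results adapted to a given class are known for measurements on few copies at a time, for Pauli observables [10] or at high precision [11]. The post-processing of a given measurement has also been optimised [12].

In this paper we treat every class that shares a basic symmetry of the set of matrix elements. A compact set $\mathcal A$ of Hermitian $d\times d$ matrices is *closed under relabelling* if $\pi A\pi^\dagger\in\mathcal A$ for every $A\in\mathcal A$ and every permutation matrix $\pi$. The finite orbit of any one observable is an example.

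A *scheme* consists of a measurement on $\rho^{\otimes N}$ and a rule that turns the outcome and a query $A\in\mathcal A$ into an estimate. The measurement may depend on $\mathcal A$ but not on the query. The scheme has error $\epsilon$ if, for each $\rho$ and each $A$, the estimate is within $\epsilon$ of $\operatorname{tr}\rho A$ with probability at least $9/10$. We consider the infimum of this error in three settings:

- $\epsilon_N^{\rm ind}$, for separate measurements on each copy, chosen in advance and possibly at random;
- $\epsilon_N^{\rm joint}$, for arbitrary measurements, including adaptive ones;
- $\epsilon_N^{\rm pure}$, for arbitrary measurements when $\rho$ is promised to be pure.

Write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. Let $A^\circ=A-\operatorname{diag}A$ have singular values $s_1\ge s_2\ge\cdots$, padded with zeros, and put

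$$
S_m(A)=\Big(\frac1m\sum_{i=1}^m s_i^2\Big)^{1/2},\qquad w(A)=\lambda_{\max}(A)-\lambda_{\min}(A).
$$

Let $S_m$ and $w$ be their maxima over $\mathcal A$. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

**Theorem 1.** *For all $d\ge2$, all $N\ge1$ and every class closed under relabelling,*

$$
\epsilon_N^{\rm ind}\asymp S_N+\frac{w}{\sqrt N},\qquad
\epsilon_N^{\rm joint}\ \ge\ \epsilon_N^{\rm pure}\asymp S_{N^2}+\frac{w}{\sqrt N}.
\tag{1}
$$

The upper bounds combine known estimators. The contribution is the pair of lower bounds, which hold for the orbit of every matrix and contain no factor depending on $d$. They identify which of these classes have a dimension-independent sample, and they rule out an exponential advantage from joint measurements on them. The latter conclusion parallels the theorem of Aaronson and Ambainis that fully symmetric problems have no exponential quantum speedup in query complexity [13].

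We begin with the tools, which describe how little coherence survives a measurement made in ignorance of the labels.

## Randomly Relabelled Bases

For a non-empty set $J$ of labels, let $P_J$ project onto $\mathbb C^J$ and let $|+_J\rangle$ be the uniform superposition on $J$. We write $|+\rangle$ when $J$ contains all labels. Define

$$
\tau_J=|+_J\rangle\langle+_J|+\frac{P_J-|+_J\rangle\langle+_J|}{|J|-1},
$$

omitting the second term if $|J|=1$. Then $\operatorname{tr}\tau_J\le2$.

Take disjoint non-empty sets $J_1,\dots,J_\ell$. Let $\mathcal K$ be the tensor product of some of the spaces $\mathbb C^{J_s}$ and $\mathcal K'$ the product of the others. Let $\tau,\tau'$ be the corresponding products of the $\tau_{J_s}$. If $h$ permutes each $J_s$ independently and uniformly, then every $T:\mathcal K'\to\mathcal K$ satisfies

$$
\mathbb E_h\,|\langle y|hTh^\dagger|y'\rangle|^2\le\|T\|_2^2\,\langle y|\tau|y\rangle\,\langle y'|\tau'|y'\rangle .
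\tag{2}
$$

To see this, regard $T$ as a vector in $\mathcal K\otimes\mathcal K'$. Each $\mathbb C^{J_s}$ is the sum of the trivial and standard representations, so the product is multiplicity free. With $P_\lambda$ the projectors onto its irreducible components, Schur's lemma gives

$$
\mathbb E_h|hT\rangle\langle hT|=\sum_\lambda\|P_\lambda T\|^2\frac{P_\lambda}{\operatorname{tr}P_\lambda}\preceq\|T\|_2^2\,\tau\otimes\tau'.
$$

Evaluating this on $y\otimes\bar y'$ proves Eq. (2).

To handle many copies of a pure state we use the bosonic Fock space over $\mathbb C^d$, with creation operators $c_a^\dagger$. For $0\preceq Y\prec\mathbb 1$, let $\Gamma(Y)$ act as $Y^{\otimes n}$ on the symmetric $n$-particle sector, and set

$$
\Theta_Y=\det(\mathbb 1-Y)\,\Gamma(Y).
$$

In the eigenmodes of $Y$ this is a product of thermal states. It is therefore the mixture of coherent states $|\alpha\rangle$ in which $\alpha$ is a centred complex Gaussian vector of covariance $Y(\mathbb 1-Y)^{-1}$ [14].

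Permutations act on Fock space by relabelling the modes. Define the seminorm

$$
\|Z\|_{\rm rec}=\sup_{\{M_r\}}\ \mathbb E_\pi\sum_r\big|\operatorname{tr}(M_r\,\pi Z\pi^\dagger)\big|,
\tag{3}
$$

where $\pi$ is uniform and the supremum is over POVMs. Sums over outcomes stand for integrals where needed. We have $|\operatorname{tr}Z|\le\|Z\|_{\rm rec}\le\|Z\|_1$. For a difference of two states, this seminorm measures how well they can be distinguished when $\pi$ is revealed only after the measurement.

**Lemma 1.** *If $Y\succeq0$ and $\|Y\|_2\le1/2$, then*

$$
\|\Theta_Y-\Theta_{\operatorname{diag}Y}\|_{\rm rec}\le C\|Y^\circ\|_2 .
$$

The bound does not involve the mean particle number, which is about $\operatorname{tr}Y$ and can be arbitrarily large.

*Proof.* Put $D=\operatorname{diag}Y$ and $X=Y^\circ$. We expand in powers of $X$. Labels that occur once will be handled by Eq. (2), and repeated labels by a moment inequality.

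*The expansion.* In the occupation basis, $\Theta_D=\mathbb E_{\mathbf n}|\mathbf n\rangle\langle\mathbf n|$, where the $n_a$ are independent and $\Pr(n_a=j)=(1-D_{aa})D_{aa}^j$. Between unnormalised coherent vectors with amplitudes $z,z'$, the operator $\Gamma(Y)$ has matrix element $e^{z^\dagger Yz'}$. Expanding the factor $e^{z^\dagger Xz'}$ gives

$$
Z:=\det(\mathbb 1-D)\Gamma(Y)-\Theta_D=\sum_{k\ge1}\frac1{k!}\,\mathbb E_{\mathbf n}Z_{k,\mathbf n},
$$

$$
Z_{k,\mathbf n}=\sum_{\mathbf a,\mathbf b}\Big(\prod_{i=1}^kX_{a_ib_i}\Big)\,
c^\dagger_{a_1}\cdots c^\dagger_{a_k}|\mathbf n\rangle\langle\mathbf n|c_{b_1}\cdots c_{b_k}.
\tag{4}
$$

The operator $Z$ is trace class and each particle-number sector contains finitely many terms, so the triangle inequality applies to this series. Since $\Theta_D+Z=(1+\operatorname{tr}Z)\Theta_Y$, we also have $\|\Theta_Y-\Theta_D\|_{\rm rec}\le2\|Z\|_{\rm rec}$.

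Fix $k$ and $\mathbf n$. A term in Eq. (4) has $2k$ slots: $k$ row slots holding the $a_i$ and $k$ column slots holding the $b_i$. Call a slot *free* if its label $a$ occurs in no other slot and $n_a=0$. Group the terms by the set $F$ of free slots and by the labels $\mathbf u$ in the remaining, *fixed*, slots. Let $j_a$ be the number of occurrences of $a$ in $\mathbf u$. A group can occur only if no label has both $j_a=1$ and $n_a=0$.

The sum over one group is

$$
G=\sum_{\mathbf v}T(\mathbf v)\prod_{s\in F\text{ row}}c^\dagger_{v_s}\,|\Phi\rangle\langle\Phi'|\prod_{s\in F\text{ column}}c_{v_s}.
$$

Here $\mathbf v$ runs over injections from $F$ into $\Omega=\{a:j_a=n_a=0\}$, and $T(\mathbf v)$ is the product of entries of $X$. The vectors $\Phi,\Phi'$ are multiples of occupation states with no particles in $\Omega$, and

$$
\|\Phi\|\,\|\Phi'\|\le\prod_a(n_a+j_a)^{j_a/2}.
\tag{5}
$$

We use the convention $0^0=1$.

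*The free slots.* With $\ell=|F|$, we claim that

$$
\|G\|_{\rm rec}\le(2\ell)^{\ell/2}\,\|T\|_2\,\|\Phi\|\,\|\Phi'\| .
\tag{6}
$$

For $\ell=0$ this is the trace-norm bound. Otherwise we use a random colouring, as in standard decoupling arguments. Assign each label of $\Omega$ independently to a uniform slot $s\in F$, obtaining disjoint sets $J_s$. Let $G_J$ and $T_J$ retain only the terms with $v_s\in J_s$ for every $s$. Each injection survives with probability $\ell^{-\ell}$, so

$$
G=\ell^{\ell}\,\mathbb E_JG_J,\qquad \mathbb E_J\|T_J\|_2\le\ell^{-\ell/2}\|T\|_2 .
$$

If some $J_s$ is empty then $G_J=0$. Otherwise $G_J=\|\Phi\|\|\Phi'\|\,VT_JV'^\dagger$. The maps $V,V'$ create one particle in each row set or each column set, respectively. They are isometries, and they intertwine the permutations $h$ of Eq. (2).

In Eq. (3), replace $\pi$ by $\pi h$ and absorb $\pi$ into the POVM. The operator $G_J$ lives in one finite-dimensional sector, on which we may refine the POVM to rank-one elements $|\phi_r\rangle\langle\phi_r|$. The vectors $y_r=V^\dagger\phi_r$ and $y_r'=V'^\dagger\phi_r$ resolve the identities on $\mathcal K$ and $\mathcal K'$. By Eq. (2) and Cauchy–Schwarz,

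$$
\sum_r\mathbb E_h|\langle y_r|hT_Jh^\dagger|y'_r\rangle|
\le\|T_J\|_2\sqrt{\operatorname{tr}\tau\,\operatorname{tr}\tau'}\le2^{\ell/2}\|T_J\|_2 .
$$

This proves Eq. (6). Note that $(2\ell)^{\ell/2}\le(4k)^{\ell/2}$.

Let $x_a$ be the Euclidean norm of row $a$ of $X$, which equals that of column $a$. Dropping the restrictions on $\mathbf v$ bounds $\|T\|_2$ by a product over the $k$ pairs of slots. A pair contributes $|X_{ab}|$ if its slots are fixed at $a,b$. It contributes $x_a$ if only one slot is fixed, at $a$, and $\|X\|_2$ if both are free. This bound does not depend on $\mathbf n$.

*The fixed slots.* Average Eq. (5) over $\mathbf n$, keeping the condition that the group can occur. The result is $\prod_a\gamma_a(j_a)$, where $\gamma_a(0)=1$ and, because $D_{aa}\le1/2$,

$$
\gamma_a(1)=\mathbb E\big[\mathbf 1_{n_a\ge1}\sqrt{n_a+1}\big]\le2D_{aa},\qquad
\gamma_a(j)=\mathbb E(n_a+j)^{j/2}\le(Cj)^{j/2}\quad(j\ge2).
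$$

We dominate these numbers by moments. Let the $\xi_a$ be independent copies of $\nu|g|$. Here $g$ is a standard real Gaussian and, independently, $\nu$ equals $2$ with probability $1/3$ and $-1$ otherwise. Then $\xi_a$ is centred and subgaussian, and $\mathbb E\xi_a^j\ge(cj)^{j/2}$ for all $j\ge2$. For a large enough constant $C_0$, the variables $\zeta_a=C_0(\xi_a+D_{aa})$ therefore satisfy $\mathbb E\zeta_a^j\ge\gamma_a(j)$ for all $j\ge0$.

Summing over $F$ and $\mathbf u$ now gives

$$
\mathbb E_{\mathbf n}\|Z_{k,\mathbf n}\|_{\rm rec}\le
\mathbb E\Big(\sum_{a\ne b}|X_{ab}|\zeta_a\zeta_b+4\sqrt k\sum_ax_a\zeta_a+4k\|X\|_2\Big)^{k}.
\tag{7}
$$

Indeed, expanding the power chooses, for each pair of slots, which slots are free and which labels the others carry. Each free slot receives the factor $\sqrt{4k}$.

For real coefficients, the Hanson–Wright inequality [15] and the subgaussian moment bound give

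$$
\Big\|\sum_{a\ne b}H_{ab}\xi_a\xi_b\Big\|_{L^k}\le Ck\|H\|_2,\qquad
\Big\|\sum_af_a\xi_a\Big\|_{L^k}\le C\sqrt k\,\|f\| .
$$

Since $\|D\|_2\le1/2$ and $\|x\|=\|X\|_2$, Eq. (7) is at most $(Ck\|X\|_2)^k$. Using $k^k/k!\le e^k$, we obtain $\|Z\|_{\rm rec}\le\sum_{k\ge1}(C\|X\|_2)^k$. This proves the lemma when $\|X\|_2$ is below a small constant. Otherwise it follows from the trivial bound $2$. ∎

## Universal Data Samples

We now prove Theorem 1. For an observable $A$ and an integer $m$, write

$$
A^\circ=B+E,
$$

where $B$ keeps the $m$ eigenvalues of $A^\circ$ that are largest in modulus. Then

$$
\|B\|_2=\sqrt m\,S_m(A),\qquad \|E\|\le S_m(A),\qquad \|B\|\le w(A).
\tag{8}
$$

**Upper bounds.** For $N=1$ it suffices to report the midpoint of the spectrum. For $N\ge2$, the independent scheme proceeds as follows.

1. Measure $\lfloor N/2\rfloor$ copies in the computational basis.
2. Measure each remaining copy with the POVM $\{4^{-d}|z\rangle\langle z|\}$, where $z$ ranges over the vectors with entries $(\pm1\pm i)/\sqrt2$. No further measurements are made.
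3. Given a query $A$, form $B$ with $m=N$.
4. Estimate the mean of $\operatorname{diag}(A+B)$ from the first record, and add the average of $z^\dagger B^\circ z$ over the second.

For $a\ne b$, the unit-modulus variable $z_a\bar z_b$ is an unbiased estimator of $\rho_{ab}$. This is the SQST estimator, with independent phases in place of those of mutually unbiased bases. Related ensembles appear in Ref. [16], and the shadows of Ref. [2] would serve equally well.

For uniform $z$, the Bonami inequality [17] gives $\mathbb E(z^\dagger B^\circ z)^4\le81\|B\|_2^4$, while $\mathbb E(z^\dagger\rho z)^2\le2$. By Cauchy–Schwarz, the estimator $z^\dagger B^\circ z$ has second moment at most $9\sqrt2\|B\|_2^2$. The diagonal estimator takes values in an interval of length at most $3w$, and the total bias is at most $\|E\|$. Equation (8) and Chebyshev's inequality give $\epsilon_N^{\rm ind}\le C(S_N+w/\sqrt N)$.

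For pure states, replace step 2 by the symmetric joint measurement analysed in Ref. [6]. On $n$ copies it gives, for every Hermitian $B$, an unbiased estimator of variance at most $C(\|B\|_2^2/n^2+\|B\|^2/n)$. Take $m=N^2$, and use the first record for $\operatorname{diag}A$. Equation (8) gives $\epsilon_N^{\rm pure}\le C(S_{N^2}+w/\sqrt N)$.

**Shot noise.** Fix a scheme with error $\epsilon$ and an observable $A\in\mathcal A$. We will repeatedly use the following fact. If two states produce records at total variation distance below $4/5$, their mean values for any query differ by at most $2\epsilon$.

Let $|u\rangle,|u'\rangle$ be orthonormal eigenvectors for the extreme eigenvalues of $A$. Consider $\cos\varphi|u\rangle+\sin\varphi|u'\rangle$ with $\varphi=\pi/4\pm1/(4\sqrt N)$. The two $N$-copy states have trace distance at most $1/2$, and the means differ by $w(A)\sin(1/(2\sqrt N))$. In all three settings, therefore,

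$$
\epsilon\ge\frac{w(A)}{5\sqrt N}.
\tag{9}
$$

For the remaining bounds we may assume $A^\circ\ne0$. Changing the sign of $A$ or adding a multiple of the identity does not change the estimation problem for its orbit. We may thus assume that $\langle+|A|+\rangle=0$, so that $\|A\|\le w(A)$, and that the positive part $B_+$ of $B$ satisfies $\|B_+\|_2\ge\|B\|_2/\sqrt2$. Let $\kappa$ be a sufficiently small universal constant.

**Joint measurements.** Suppose the scheme works for all pure states. Take $m=N^2$ and

$$
Y_1=\kappa\frac{B_+}{\|B_+\|_2},\qquad Y_0=\operatorname{diag}Y_1,\qquad L=100N+\operatorname{tr}Y_1 .
$$

The rank of $Y_1$ is at most $N^2$, so $\operatorname{tr}Y_1\le\kappa N$ and $L\le101N$. The numbers $a_i=\operatorname{tr}(AY_i)/L$ satisfy

$$
a_1-a_0=\frac{\kappa\|B_+\|_2}{L}\ge\frac{\kappa\,S_{N^2}(A)}{101\sqrt2}.
\tag{10}
$$

We use the scheme to distinguish $\pi\Theta_{Y_1}\pi^\dagger$ from $\pi\Theta_{Y_0}\pi^\dagger$. Displace the field by $10\sqrt N|+\rangle$ and measure the total particle number. If it is at least $N$, keep $N$ particles and apply the scheme's measurement. None of these operations depends on $\pi$. Once $\pi$ is revealed, query $\pi A\pi^\dagger$.

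Under hypothesis $i$, the displaced field is a mixture of coherent states $|\pi\beta\rangle$, where $\beta=10\sqrt N|+\rangle+\alpha$. The Gaussian vector $\alpha$ has covariance $\Sigma_i=Y_i(\mathbb 1-Y_i)^{-1}$. Given $\beta$, the particle number is Poisson with mean $\|\beta\|^2$, and the retained particles are in the state $(\pi\psi)^{\otimes N}$ with $\psi=\beta/\|\beta\|$. The correct answer to the query is $\langle\psi|A|\psi\rangle$.

This answer is usually close to $a_i$. For Hermitian $H$, the variable $\beta^\dagger H\beta$ has mean $100N\langle+|H|+\rangle+\operatorname{tr}H\Sigma_i$ and variance

$$
200N\langle+|H\Sigma_iH|+\rangle+\operatorname{tr}(H\Sigma_iH\Sigma_i).
$$

Moreover $\|\Sigma_i\|_2\le2\kappa$ and $\|\Sigma_i-Y_i\|_1\le2\kappa^2$. Apply Chebyshev's inequality with $H=\mathbb 1$ and $H=A$. For small $\kappa$, with probability at least $0.98$,

$$
\big|\|\beta\|^2-L\big|\le\sqrt N,\qquad|\beta^\dagger A\beta-La_i|\le w(A)\sqrt N .
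$$

On this event $|\langle\psi|A|\psi\rangle-a_i|\le w(A)/\sqrt N$. The Poisson mean is also at least $99N$, so fewer than $N$ particles are found with probability below $0.02$. The estimate is consequently within $\epsilon+w(A)/\sqrt N$ of $a_i$ with probability at least $0.85$.

If $a_1-a_0>2(\epsilon+w(A)/\sqrt N)$, the two joint distributions of $\pi$ and the record have total variation distance at least $0.7$. Lemma 1 bounds this distance by $C\kappa$, a contradiction for small $\kappa$. Equations (9) and (10) now give $S_{N^2}(A)\le C\epsilon$, as required.

**Independent measurements.** Take $m=N$ and

$$
Y_1=\frac{\kappa B_+}{\sqrt N\|B_+\|_2},\qquad Y_0=\operatorname{diag}Y_1,\qquad
\sigma=\frac12\Big(|+\rangle\langle+|+\frac{\mathbb 1}{d}\Big).
$$

Now $\operatorname{tr}Y_i\le\kappa$, so $\rho_i=Y_i+(1-\operatorname{tr}Y_i)\sigma$ are states with $\rho_i\succeq\sigma/2$. Their difference $X=Y_1^\circ$ has $\|X\|_2\le\kappa/\sqrt N$ and $\operatorname{tr}AX\ge\kappa S_N(A)/\sqrt2$. In the appendix we deduce from Eq. (2) that every matrix $X$ with zero diagonal satisfies

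$$
\mathbb E_\pi|\langle v|\pi X\pi^\dagger|v\rangle|^2\le C\|X\|_2^2\,\langle v|\sigma|v\rangle^2 .
\tag{11}
$$

Refine a single-copy POVM to rank-one elements $|v_r\rangle\langle v_r|$. The $\chi^2$ divergence between its outcome distributions on $\pi\rho_1\pi^\dagger$ and $\pi\rho_0\pi^\dagger$ has mean at most

$$
2\sum_r\frac{\mathbb E_\pi|\langle v_r|\pi X\pi^\dagger|v_r\rangle|^2}{\langle v_r|\sigma|v_r\rangle}\le\frac{C\kappa^2}{N}.
$$

Relative entropy is at most $\chi^2$, and it adds over the copies once the random settings are fixed. The mean relative entropy of the full records is thus at most $C\kappa^2$. By Pinsker's inequality, some $\pi$ gives total variation distance at most $1/2$. Querying $\pi A\pi^\dagger$ shows that $\kappa S_N(A)/\sqrt2\le2\epsilon$. Maximising over $A$ completes the proof of Theorem 1. ∎

As an example, let $A$ be any observable with zero diagonal and $A^2=\mathbb 1$. Then $S_m=\min(1,\sqrt{d/m})$. A small constant error on its orbit takes $\Theta(d)$ independent measurements, or $\Theta(\sqrt d)$ jointly measured copies of a pure state. The adjacency matrix of a perfect matching is one such observable. For the adjacency matrix of any other graph, Eq. (1) reads the cost directly from the spectrum.

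## Relation to Shadow Tomography

Comparing the two expressions in Eq. (1) gives

$$
\epsilon^{\rm ind}_{N^2}\le C\,\epsilon_N^{\rm pure}\le C\,\epsilon_N^{\rm joint}.
\tag{12}
$$

The measurement achieving the left-hand bound is the same for every class. We can also say exactly when the dimension drops out.

**Corollary 1.** *Let $\mathcal A_d$ be classes closed under relabelling, consisting of observables with $\|A\|\le1$. The following are equivalent.*

1. *For every $\epsilon>0$, joint measurements achieve error $\epsilon$ on pure states with a number of copies independent of $d$.*
2. *For every $\epsilon>0$, independent measurements achieve error $\epsilon$ on all states with a number of copies independent of $d$.*
3. *For every $\epsilon>0$ there is an $R$, independent of $d$, such that each $A\in\mathcal A_d$ satisfies $\|A-D-B\|\le\epsilon$ for some real diagonal $D$ and Hermitian $B$ with $\|B\|_2\le R$.*

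*Proof.* Clearly 2 implies 1. Given 1, Theorem 1 makes $S_{N^2}$ arbitrarily small at some $N$ independent of $d$, and Eq. (8) gives 3 with $R=2N$. Given 3, we have $\|D\|\le1+R+\epsilon$. The independent scheme estimates $D+B$ to error $\epsilon$ from $C(1+R+\epsilon)^2/\epsilon^2$ copies, and hence estimates $A$ to error $2\epsilon$. ∎

Shadow tomography [3] asks for all estimates to be correct simultaneously. A polynomial relation survives this stronger requirement, however many observables the class contains.

**Corollary 2.** *Let $\mathcal A$ be closed under relabelling. Suppose that a joint measurement on $N$ copies of an arbitrary state estimates all of $\mathcal A$ to within $\epsilon$ with probability at least $9/10$. Then independent measurements on $O(N^3\log d)$ copies estimate all of $\mathcal A$ to within $C\epsilon$ with probability at least $9/10$.*

*Proof.* We use a minimum-distance estimator [18]. Define the distance between states as $\max_{A\in\mathcal A}|\operatorname{tr}A(\rho-\rho')|$. Suppose $M$ states have pairwise distances above $2\epsilon$. The assumed measurement identifies which is present, so the Holevo and Fano inequalities give $\log M=O(N\log d)$. Take a maximal such set, which is a $2\epsilon$-net. For each pair in it, choose an observable attaining their distance.

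By Eq. (12), $N^2$ independent measurements estimate any one of these observables to within $C\epsilon$. Medians over $O(1+\log M)$ repetitions make all these estimates correct together. Output the net point whose largest disagreement with them is least. Both this point and the net point nearest to $\rho$ have disagreement at most $(C+2)\epsilon$. The observable chosen for that pair shows that they are within $2(C+2)\epsilon$ of each other. The output is therefore within $(2C+6)\epsilon$ of $\rho$. ∎

The symmetry assumption cannot be dropped. The signed Pauli observables are closed under all affine relabellings of bit strings, yet they show the exponential separation of Refs. [4, 5].

## Estimation at arbitrary times

A basis can be rephased as well as relabelled. Consider one Hermitian matrix $A$ and the class $\{UAU^\dagger\}$, where $U$ ranges over the diagonal unitaries. In an energy eigenbasis, a sample for this class predicts the mean of $A$ at any later time.

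The role of the Frobenius norm is now played by $\|\operatorname{abs}B\|$, where $\operatorname{abs}B$ is the matrix with entries $|B_{ab}|$. Stahlke studied this norm as a measure of interference in classical simulation [19]. Define

$$
K_t(A)=\min_{D,B}\big(\|A-D-B\|+t\,\|\operatorname{abs}B\|\big),
$$

with $D$ real diagonal and $B$ Hermitian.

**Theorem 2.** *For the orbit of any Hermitian $A$ under diagonal unitaries, and all $N\ge1$,*

$$
\epsilon_N^{\rm ind}\asymp K_{1/\sqrt N}(A)+\frac{w(A)}{\sqrt N},\qquad
\epsilon_N^{\rm joint}\ge c\Big(K_{1/N^2}(A)+\frac{w(A)}{\sqrt N}\Big).
\tag{13}
$$

*In particular, $\epsilon^{\rm ind}_{N^4}\le C\epsilon^{\rm joint}_N$. The same bounds hold for the class $\{e^{iHs}Ae^{-iHs}:s\ge0\}$ if $H$ is diagonal with rationally independent eigenvalues.*

*Proof.* For the upper bound, shift $A$ so that $\|A\|=w(A)/2$, and take minimisers $D,B$ at $t=1/\sqrt N$. Moving the diagonal of $B$ into $D$ does not increase the objective, so assume $B=B^\circ$. Put $R=\|\operatorname{abs}B\|$. Since $\|D\|\le\|A\|+\|A-D-B\|+R$, half of the copies suffice to estimate $D$ to the claimed error.

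If $R>0$, apply the Perron–Frobenius theorem on each connected component of $\operatorname{abs}B$. This gives numbers $u_a>0$ with $\sum_b|B_{ab}|u_b\le Ru_a$. For $a<b$ and $\omega\in\{\pm1,\pm i\}$, take the POVM elements

$$
\frac{|B_{ab}|}{4R}|v\rangle\langle v|,\qquad |v\rangle=\sqrt{u_b/u_a}\,|a\rangle+\omega\sqrt{u_a/u_b}\,|b\rangle .
$$

They sum to at most $\mathbb 1$, and we add one outcome with estimate zero to complete the POVM. For $B'=UBU^\dagger$, the estimator $2R\operatorname{Re}(\bar\omega B'_{ba})/|B_{ab}|$ has mean $\operatorname{tr}\rho B'$ and modulus at most $2R$. Chebyshev's inequality gives the upper bound.

For the lower bounds, consider the Hermitian matrices $X$ for which some probability vector $p$ satisfies

$$
|X_{ab}|\le t\sqrt{p_ap_b}\quad\text{for all }a,b .
\tag{14}
$$

This set is compact, and it is convex because the geometric mean is concave. Its support function at $B$ is $t\|\operatorname{abs}B\|$. By convex duality there is an $X$ in it with zero diagonal, $\|X\|_1\le1$ and $\operatorname{tr}AX=K_t(A)$.

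Let $P=\operatorname{diag}(p)$, and let $X_\pm$ be the positive and negative parts of $X$. The states $\rho_\pm=X_\pm+(1-\operatorname{tr}X_+)P$ differ by $X$ and dominate $P/2$. For a uniform diagonal unitary $U$,

$$
\mathbb E_U|\langle v|UXU^\dagger|v'\rangle|^2=\sum_{a\ne b}|v_a|^2|X_{ab}|^2|v'_b|^2\le t^2\langle v|P|v\rangle\langle v'|P|v'\rangle .
\tag{15}
$$

The mean $\chi^2$ divergence for one copy is therefore at most $2t^2$. As before, $t=c/\sqrt N$ gives a $U$ for which the independent records of $U\rho_\pm U^\dagger$ are within total variation distance $1/2$.

For joint measurements, let $\|\cdot\|_{\rm ph}$ be the seminorm (3) with $U^{\otimes N}$ in place of $\pi$. The appendix proves that every state $\eta$ on $N-1$ copies satisfies

$$
\|X\otimes\eta\|_{\rm ph}\le CNt .
\tag{16}
$$

Replacing $\rho_+$ by $\rho_-$ one copy at a time gives $\|\rho_+^{\otimes N}-\rho_-^{\otimes N}\|_{\rm ph}\le CN^2t$. Thus $t=c/N^2$ again gives a $U$ with total variation distance at most $1/2$.

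In either case $K_t(A)\le2\epsilon$. The lower bounds follow from Eq. (9) and the inequality $K_{ct}\ge cK_t$ for $c\le1$. Finally, the total variation distance is continuous in $U$, and the unitaries $e^{iHs}$ are dense among the diagonal unitaries by Kronecker's theorem. ∎

A bounded observable with non-negative entries in the energy basis can thus be predicted at any chosen time from a dimension-independent sample. In contrast, suppose that $A$ has zero diagonal, $A^2=\mathbb 1$ and entries of size $O(d^{-1/2})$. The choice $X=A/d$ shows that a small constant error requires $\Omega(d^{1/4})$ copies, even with joint measurements. This lower bound allows arbitrarily long times.

## Discussion

For classes closed under relabelling, we have determined the optimal error of a universal data sample in two settings: independent measurements on arbitrary states, and joint measurements on pure states. Within these classes, the list with which we began is complete. Up to uniform approximation, a dimension-independent sample can serve only sums of diagonal observables and observables of bounded Frobenius norm. Adding up estimates of individual matrix elements already serves all of them.

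Two gaps remain. For joint measurements on mixed states, Theorem 1 gives a lower bound that we do not claim is tight. Ref. [8] achieves constant error for bounded observables with $O(1+\|A\|_2^{4/3})$ copies. The best exponent relating independent to joint measurements on arbitrary states therefore lies between $3/2$ and $2$. We also do not know whether the fourth power in Theorem 2 is needed.

Our comparisons allow a constant factor in the error. When $S_m$ decays slowly, this factor cannot be exchanged for a constant factor in copies. All results concern the number of copies, and make no claim about the time needed for post-processing.

## Appendix: Error Bounds

**Proof of Eq. (11).** Let $J$ be a uniformly random set of labels. Since $X$ has zero diagonal, $X=4\,\mathbb E_JP_JXP_{J^c}$. Apply Jensen's inequality, then Eq. (2) with the sets $J,J^c$, and then Cauchy–Schwarz. With $\tau_\emptyset=0$, this gives

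$$
\mathbb E_\pi|\langle v|\pi X\pi^\dagger|v\rangle|^2
\le16\|X\|_2^2\,\mathbb E_J\langle v|\tau_J|v\rangle\langle v|\tau_{J^c}|v\rangle
\le16\|X\|_2^2\,\mathbb E_J\langle v|\tau_J|v\rangle^2 .
$$

For non-empty $J$,

$$
\langle v|\tau_J|v\rangle\le\frac{|\sum_{a\in J}v_a|^2+2\|v\|^2}{|J|}.
$$

Put $q=|\sum_av_a|^2+\|v\|^2=2d\langle v|\sigma|v\rangle$. By Khintchine's inequality, the fourth moment of the numerator is at most $Cq^4$. The binomial tail bound gives $\mathbb E[|J|^{-4}\mathbf 1_{J\ne\emptyset}]\le Cd^{-4}$. A further use of Cauchy–Schwarz yields $\mathbb E_J\langle v|\tau_J|v\rangle^2\le Cq^2/d^2$, which proves Eq. (11). ∎

**Proof of Eq. (16).** Here $X$ is Hermitian, has zero diagonal and satisfies Eq. (14), so $\|X\|_2\le t$. Let $Q_a$ project onto the basis strings of $N-1$ copies that contain the label $a$. Put $q_a=\operatorname{tr}\eta Q_a$ and $q_{ab}=\operatorname{tr}\eta Q_aQ_b$. Then $\sum_aq_a\le N$ and $\sum_{a,b}q_{ab}\le N^2$.

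The map

$$
\mathcal R_a(\eta)=Q_a\eta+(\mathbb 1-Q_a)\eta Q_a
$$

keeps exactly the entries whose row or column string contains $a$. For projectors $Q,Q'$ we have $\|Q\eta Q'\|_1\le\sqrt{\operatorname{tr}Q\eta\,\operatorname{tr}Q'\eta}$. Hence

$$
\|\mathcal R_a\eta\|_1\le2\sqrt{q_a},\qquad\|\mathcal R_a\mathcal R_b\eta\|_1\le2\sqrt{q_{ab}}+2\sqrt{q_aq_b}.
$$

Remove all entries in which the first copy shares a label with the others, obtaining

$$
Z=\sum_{a\ne b}X_{ab}|a\rangle\langle b|\otimes(1-\mathcal R_a)(1-\mathcal R_b)\eta .
$$

A single row or column of $X$ has trace norm $x_a$, its Euclidean norm. By Cauchy–Schwarz,

$$
\|X\otimes\eta-Z\|_1\le4\sum_ax_a\sqrt{q_a}+2\sum_{a,b}|X_{ab}|\big(\sqrt{q_{ab}}+\sqrt{q_aq_b}\big)\le8Nt .
\tag{17}
$$

To bound $Z$, include each label in a random set $J$ independently with probability $\theta=1-e^{-1/N}\ge1/(2N)$. Let $\Pi_J$ project onto the strings that avoid $J$. Obtain $\eta'$ from $\eta$ by multiplying each entry by $e^{|I\cup I'|/N}$, where $I,I'$ are the label sets of its row and column strings. Comparing entries gives

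$$
Z=\theta^{-2}\,\mathbb E_J\big[P_JXP_J\otimes\Pi_J\eta'\Pi_J\big].
$$

We have $\|\eta'\|_1\le e^3$. Indeed, $|I\cup I'|=|I|+|I'|-|I\cap I'|$, and the first two terms amount to left and right multiplication by matrices of norm at most $e$. Entrywise multiplication by $|I\cap I'|/N$ is the map $\eta\mapsto N^{-1}\sum_aQ_a\eta Q_a$. This is a trace-norm contraction, so the exponential of its negative has norm at most $e$.

Fix $J$ and absorb the phases outside $J$ into the measurement. The remaining phases act only on the first copy. Decompose $\Pi_J\eta'\Pi_J$ by its singular values into terms $|\phi\rangle\langle\phi'|$ with unit vectors. Contract the vectors of a rank-one POVM with $\phi$ and with $\phi'$. This gives two families of vectors, each resolving the identity on the first copy. Equation (15), restricted to $J$, and Cauchy–Schwarz then give

$$
\|P_JXP_J\otimes\Pi_J\eta'\Pi_J\|_{\rm ph}\le e^3t\sum_{a\in J}p_a .
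$$

The last sum has mean $\theta$, so $\|Z\|_{\rm ph}\le e^3t/\theta\le2e^3Nt$. Together with Eq. (17), this proves Eq. (16). ∎
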